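\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{{\bf Input:}}
\renewcommand{\algorithmicensure}{{\bf Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}

\title{Black-box complexity of computing an interior singular triplet with a fixed number of rounds of shifted solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many shifted linear solves are needed to compute the singular triplet of an $m\times n$ matrix $A$ nearest to a target, with relative accuracy $\eps$ and no gap assumption.
Arithmetic is exact, some singular value lies within a factor of four of the target, and $A$ is accessed only through solves with $zI-A^{\rm T}A$ and matrix-vector products.
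The shifts are chosen in $R$ rounds.
Let $R$ be fixed and let $n$ exceed a suitable power of $1/\eps$.
If each round fixes its list of shifts in advance, as contour integral methods do, the optimal number of solves and products is $\Theta(\eps^{-1/(2R)}\log n)$, provided that $\log n\le\eps^{-1/(2R)}$.
If each round factorizes $F\ge2$ shifted matrices and uses them freely, it is $\Theta((\log(1/\eps)+\eps^{-1/(2R)}/\sqrt F)\log n)$.
With unlimited rounds it is $\Theta(\log(1/\eps)\log n)$.
The lower bounds hold for all randomized algorithms in the respective models.
The first is attained by a complex moment-based method whose nonlinear transformation is updated once per round.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular triplets $(\sigma_i,{\bm u}_i,{\bm v}_i)$, and let $\tau>0$ be a target.
On the logarithmic scale, the distance from the target to the singular values is
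\[
 d:=\min_{\sigma_i>0}|\log(\sigma_i/\tau)|.
\]
We assume that $d\le\log4$, and we assume nothing about gaps or multiplicities.
The problem is to find $\widehat\sigma>0$ and a unit vector $\widehat{\bm v}$ such that
\begin{equation}
 \|A^{\rm T}A\widehat{\bm v}-\widehat\sigma^2\widehat{\bm v}\|\le\eps\widehat\sigma^2,
 \qquad |\log(\widehat\sigma/\tau)|\le d+\eps.
 \label{eq:problem}
\end{equation}
One further product gives $\widehat{\bm u}=A\widehat{\bm v}/\|A\widehat{\bm v}\|$, and both residuals of the resulting triplet are $O(\eps\widehat\sigma)$.
The first inequality places a singular value within a factor $e^{\eps}$ of $\widehat\sigma$.
Hence a solution of \eqref{eq:problem} also estimates $d$ to within $\eps$.

The standard methods for interior problems solve linear systems with shifted matrices, and they differ in when the shifts are chosen.
The shift-and-invert Lanczos method \cite{ER,GLS} factorizes one matrix, uses it many times and then moves the shift.
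Complex moment-based methods \cite{SS} and FEAST \cite{Pol} fix their shifts beforehand as quadrature points, so that the systems can be solved simultaneously.
Imakura and Sakurai \cite{IS} extended this approach to singular triplets.
They showed that the placement of the points, which they control by a nonlinear transformation $z=g(t)$, is decisive when singular values cluster near the region of interest.
Optimal rational filters are known for a prescribed region and gap \cite{GPTV,CL}.
However, a good region or transformation depends on the unknown spectrum.
This raises the question of what the best possible shifts can achieve when they may be revised only a few times.

We answer this question in exact arithmetic, with $A$ accessed only through shifted solves and matrix-vector products.
Suppose that the shifts are chosen in $R$ rounds.
For fixed $R$ and $n\ge(R^R/\eps)^C$, where $C$ is an absolute constant, the optimal number of solves and products is as follows.
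\begin{center}
\begin{tabular}{lll}
\toprule
Choice of shifts & Optimal cost & Condition\\
\midrule
a fixed list in each round & $\Theta(\eps^{-1/(2R)}\log n)$ & $\log n\le\eps^{-1/(2R)}$\\
$F$ per round, used freely & $\Theta\bigl((\log\frac1\eps+\eps^{-1/(2R)}F^{-1/2})\log n\bigr)$ & $F\ge2$\\
unlimited rounds & $\Theta(\log\frac1\eps\,\log n)$ & only $n\ge\eps^{-C}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, in the range of the first row, no quadrature rule or nonlinear transformation chosen in advance improves the worst-case order $\eps^{-1/2}\log n$ of shift-and-invert Lanczos.
One revision of the transformation reduces it to $\eps^{-1/4}\log n$, with all solves of a round in parallel.

The upper bounds combine known ingredients: the analysis of Lanczos with a random start \cite{KW} and the movement of a shift towards an eigenvalue in stages, as in \cite{Gar}.
Our main contribution is the lower bounds.
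Lower bounds are known for algorithms that use only matrix-vector products \cite{SER,BHSW,BN}, and a trade-off with the number of rounds is known for linear measurements \cite{KaW}.
These results do not cover shifted solves.
From \cite{Che,BN} we borrow the reduction of adaptive algorithms to block Krylov information, and from \cite{Che} the idea of concealing a change of the spectrum in Wishart noise.
The new elements are a spectrum with $R+1$ nested random edges, each invisible until the previous one has been located, and a Gaussian model of the eigenvalue counting function.
This model accommodates adaptively chosen shifts and also inertia counts.

Section~\ref{sec:model} recalls complex moments and defines the cost model.
Section~\ref{sec:upper} derives the methods and their error bounds.
The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} gives the conclusions.

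We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm.
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.
We always take $0<\eps\le2^{-12}$ and put
\[
 q:=\eps^{-1/(2R)}.
\]

\section{Complex moments and the cost model}
\label{sec:model}
Complex moment-based methods obtain a Krylov subspace from independent linear systems.
Let $T$ be symmetric with spectrum in $[0,1]$, let $p$ be even, and let $t_1,\dots,t_p$ be the roots of $(t/2)^p=-1$.
By partial fractions, the trapezoidal rule on the circle $|t|=2$ gives
\begin{equation}
 \frac1p\sum_{j=1}^p t_j^{k+1}(t_jI-T)^{-1}{\bm g}
 =T^k\bigl(I+(T/2)^p\bigr)^{-1}{\bm g},\qquad 0\le k<p.
 \label{eq:moment}
\end{equation}

To compare such methods with all others, we use the following model.
A \emph{call} is either a product of $A$ or $A^{\rm T}$ with a real vector, or a \emph{solve}
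\[
 (z,{\bm y})\mapsto(zI-A^{\rm T}A)^{-1}{\bm y},\qquad z\in\mathbb C,\quad{\bm y}\in\mathbb R^n.
\]
The pseudoinverse is used if the shifted matrix is singular.
All other computation is exact and free.
An algorithm may be randomized, makes at most $S\ge1$ calls, and must succeed with probability at least $2/3$ for every $A$ with $d\le\log4$.

The calls are divided into $R$ consecutive rounds in one of two ways.
\begin{itemize}
\item A \emph{scheduled} algorithm begins each round by listing the shifts of all solves in that round, with repetitions.
\item A \emph{pooled} algorithm begins each round by adding at most $F$ shifts to a pool, which represents the stored factorizations.
Each solve may use any shift in the pool, selected adaptively.
\end{itemize}
In both cases every right-hand side may depend on all earlier answers, and products may be inserted anywhere in a round.
Thus the methods of \cite{IS}, with any fixed transformation, quadrature rule, block size and number of iterations, are scheduled algorithms with $R=1$.

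A symmetric factorization also reveals an inertia.
An algorithm \emph{with counts} is told, for each real shift $z$ that it has listed or pooled, how many eigenvalues of $A^{\rm T}A$ are $>z$ and how many are $\ge z$.
This covers multisection \cite{LPS} and spectrum slicing.
Counts are available only where we say so.

\section{Complex moment-based method with adaptive transformations}
\label{sec:upper}
\subsection{Derivation of the method}
By scaling we take $\tau=1$. Put
\[
 H=A^{\rm T}A,\qquad K=(H-I)(H+I)^{-1}.
\]
The eigenvalues of $K$ are $\tanh(\log\sigma_i)\in[-1,1)$, and their least modulus is $\mu:=\tanh d\le15/17$.
If $\kappa\ne1$ is not an eigenvalue of $K$, then $(\kappa I-K)^{-1}{\bm y}$ is a linear combination of ${\bm y}$ and the result of one solve with the shift $z=(1+\kappa)/(1-\kappa)$.

Let $\eps_1=c\eps$ with $c$ sufficiently small.
Suppose that we know a \emph{bracket} $(s,\Delta)$, meaning that $0\le s\le\mu\le s+\Delta$.
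The matrix
\[
 T=\eps_1^2\bigl(K^2-s^2I+\eps_1^2I\bigr)^{-1}
\]
has its spectrum in $(0,1]$, and its largest eigenvalue corresponds to $\mu$.
There are two ways to generate its Krylov vectors.

In the scheduled version, put ${\bm g}'=(I+(T/2)^p)^{-1}{\bm g}$ as in \eqref{eq:moment}.
We solve with the right-hand side ${\bm g}$ at the $2p$ transformed quadrature points
\begin{equation}
 z_j^\pm=\frac{1+\kappa_j^\pm}{1-\kappa_j^\pm},\qquad
 \kappa_j^\pm=\pm\sqrt{s^2-\eps_1^2+\eps_1^2/t_j}.
 \label{eq:nodes}
\end{equation}
The numbers $\kappa_j^\pm$ are distinct and non-real.
Each of the vectors
\begin{equation}
 {\bm g}',\qquad K^iT^k{\bm g}'\quad(0\le i\le2,\ 1\le k<p)
 \label{eq:vectors}
\end{equation}
has the form $r(K){\bm g}$, where $r$ is rational, bounded at infinity, and has at most simple poles at the $\kappa_j^\pm$ and no others.
Hence all of them are linear combinations of ${\bm g}$ and the $2p$ solutions.

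In the pooled version, put ${\bm g}'={\bm g}$.
Then \eqref{eq:vectors} is obtained by $O(p)$ successive solves, using only the two shifts that correspond to $\kappa=\pm(s^2-\eps_1^2)^{1/2}$.

We draw one standard Gaussian vector ${\bm g}$ and use it throughout.
Let ${\bm v}_*$ be a fixed unit eigenvector of $K$ whose eigenvalue has modulus $\mu$.
With probability at least $9/10$,
\begin{equation}
 |{\bm v}_*^{\rm T}{\bm g}|\ge\|{\bm g}\|/(100\sqrt n).
 \label{eq:start}
\end{equation}
The next lemma shrinks the bracket.

\begin{lemma}
\label{lem:zoom}
Assume \eqref{eq:start}.
Let $(s,\Delta)$ be a bracket, let $\eps_1^2\le\eta\le1/2$, and put $\Delta'=6\eta\Delta+2\eps_1$.
For a suitable even $p=O(\eta^{-1/2}\log(n/\eps))$, one can compute from \eqref{eq:vectors}
\begin{enumerate}
\item a number $\widehat\mu\in[\mu,\mu+\Delta']$;
\item a unit vector ${\bm v}$, together with $K{\bm v}$ and $K^2{\bm v}$, whose component on the eigenvalues $\kappa$ of $K$ with $|\kappa|>\mu+\Delta'$ has norm at most $\eps_1^2$.
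\end{enumerate}
In particular, $(\max\{s,\widehat\mu-\Delta'\},\Delta')$ is a bracket.
\end{lemma}
\begin{proof}
Let $t_*=\|T\|$ and $0<t_0\le t_*$.
Let $P$ be the Chebyshev polynomial of degree $p-3$ transplanted to $[0,(1-\eta/2)t_0]$.
It is bounded by $1$ on that interval, and $P(t_*)\ge\frac12(1+\sqrt\eta)^{p-3}$.
Passing from ${\bm g}$ to ${\bm g}'$ multiplies each eigenvector component by a number in $[1/2,1]$.
By \eqref{eq:start}, we can therefore choose $p$ of the stated order so that the normalization ${\bm v}(t_0)$ of $TP(T){\bm g}'$ has a component of norm at most $\eps_1^2$ on the eigenvalues of $T$ in that interval.

Let $\widehat t$ be the largest Ritz value of $T$ on ${\rm span}\{T^k{\bm g}':0\le k\le p-2\}$.
Testing with ${\bm v}(t_*)$ gives
\[
 t_*\ge\widehat t\ge(1-\eta/2)(1-\eps_1^4)t_*\ge(1-\eta)t_*.
\]
Define $\widehat\mu\ge0$ by $\widehat t=\eps_1^2/(\widehat\mu^2-s^2+\eps_1^2)$, and take ${\bm v}={\bm v}(\widehat t)$.

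Since $(1-\eta)^{-2}\le1+6\eta$, every real $\kappa$ with $\eps_1^2/(\kappa^2-s^2+\eps_1^2)\in[(1-\eta)^2t_*,t_*]$ satisfies
\[
 \mu^2\le\kappa^2\le\mu^2+6\eta(\mu^2-s^2+\eps_1^2)
 \le\bigl(\mu+6\eta(\mu-s)+2\eps_1\bigr)^2.
\]
This proves both assertions.
\end{proof}

Repeating this step gives Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Complex moment-based method with $R$ transformations}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A$ (scaled so that $\tau=1$), $\eps$, $R$
\ENSURE $\widehat\sigma,\widehat{\bm v}$
\STATE Draw ${\bm g}$, and set $(s,\Delta)=(0,1)$ and $\eta=\eps_1^{1/R}/12$
\FOR{$k=1,\dots,R$}
\STATE Solve $(z_j^\pm I-A^{\rm T}A){\bm x}_j^\pm={\bm g}$ at all points \eqref{eq:nodes} in parallel
\STATE Compute $\widehat\mu$, ${\bm v}$ and the new bracket $(s,\Delta)$ by Lemma~\ref{lem:zoom}
\ENDFOR
\STATE If $\widehat\mu\le7\eps_1$, set $\widehat\kappa=0$ and ${\bm y}={\bm v}$. Otherwise choose $\widehat\kappa=\pm\widehat\mu$ so that ${\bm y}=(K+\widehat\kappa I){\bm v}$ has the larger norm
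\STATE Set $\widehat\sigma^2=(1+\widehat\kappa)/(1-\widehat\kappa)$ and $\widehat{\bm v}=(I-K){\bm y}/\|(I-K){\bm y}\|$
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis of the method}
\begin{theorem}
\label{thm:upper}
For every $R\ge1$, Algorithm~\ref{alg:main} is a scheduled algorithm that solves \eqref{eq:problem} with
\[
 S=O\bigl(Rq\log(n/\eps)\bigr).
\]
For every $R\ge1$ and $F\ge2$, a pooled algorithm solves \eqref{eq:problem} with
\[
 S=O\bigl((\log(1/\eps)+Rq/\sqrt F)\log(n/\eps)\bigr).
\]
Both succeed with probability at least $9/10$, and neither uses counts.
\end{theorem}
\begin{proof}
Assume \eqref{eq:start}.
A round of Algorithm~\ref{alg:main} makes $O(q\log(n/\eps))$ solves and replaces $\Delta$ by $\frac12\eps_1^{1/R}\Delta+2\eps_1$.
The final width is therefore at most $7\eps_1$.

For the pooled algorithm we may assume $R\le\lceil\log(1/\eps)\rceil$, since the asserted bound at that value is already $O(\log(1/\eps)\log(n/\eps))$.
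Put $F'=\min\{\lfloor F/2\rfloor,\lceil q^2\rceil\}$.
At the start of a round with bracket $(s,\Delta)$, pool the two shifts for each of the grid points $s+i\Delta/F'$, $0\le i<F'$, that is at most $1$.

Within the round we maintain a bracket $(s',\Delta')$ with $s'\ge s$, starting from $(s,\Delta)$.
The largest grid point not exceeding $s'$ is the left end of a bracket of width $\Delta'+\Delta/F'$.
Applying Lemma~\ref{lem:zoom} there with $\eta=1/24$ replaces $\Delta'$ by $\frac14(\Delta'+\Delta/F')+2\eps_1$.
After $\lceil\log_4F'\rceil$ such steps we have $\Delta'\le2\Delta/F'+3\eps_1$.
One more step, with $\eta=\min\{1,F'\eps_1^{1/R}\}/36$, gives a width of at most $\frac12\eps_1^{1/R}\Delta+3\eps_1$.
After $R$ rounds the width is again at most $7\eps_1$.
Each round costs $O((1+\log F'+q/\sqrt F)\log(n/\eps))$ solves, and $R(1+\log F')=O(\log(1/\eps))$.

Both algorithms finish with the last two steps of Algorithm~\ref{alg:main}.
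Put $\Delta=7\eps_1$.
If $\widehat\mu\le\Delta$, then $\|K{\bm v}\|\le2\Delta+\eps_1^2$.
Otherwise
\[
 \|(K^2-\widehat\mu^2I){\bm v}\|\le\Delta(2\widehat\mu+\Delta)+\eps_1^2\le4\Delta\widehat\mu,
\]
and $\|{\bm y}\|\ge\widehat\mu$ because the two candidates for ${\bm y}$ differ by $2\widehat\mu{\bm v}$.
In both cases,
\[
 \|(K-\widehat\kappa I){\bm y}\|\le4\Delta\|{\bm y}\|,\qquad |\widehat\kappa|\le\mu+\Delta\le0.9.
\]
Moreover,
\[
 (H-\widehat\sigma^2I)(I-K)=(1+\widehat\sigma^2)(K-\widehat\kappa I),
 \qquad\|(I-K){\bm y}\|\ge(0.1-4\Delta)\|{\bm y}\|.
\]
Thus the relative residual is $O(\Delta)$, and $|\log\widehat\sigma|=\operatorname{artanh}|\widehat\kappa|\le d+O(\Delta)$.
This gives \eqref{eq:problem} when $\eps_1/\eps$ is small enough.
\end{proof}

\section{Lower bounds for all randomized algorithms}
\label{sec:lower}
We first replace an arbitrary algorithm by one that sees only moment matrices, and then replace these matrices by Gaussian observations.
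A growth bound for rational functions then shows which parts of the spectrum are invisible in each round.

\subsection{Reduction to moment matrices}
We take $\tau=1$ and $A=Q^{\rm T}\Lambda Q$, where $Q$ is a Haar distributed orthogonal matrix of order $n$.
The matrix $\Lambda$ is random, diagonal, nonnegative and independent of $Q$, with $1/4\le\|\Lambda\|\le1$.
Thus $d=-\log\|\Lambda\|$.
Zero rows can be appended if $m>n$.
One may also append a known diagonal block with entries larger than $4$, which puts the target inside the spectrum without changing the task.

Write each shift as $z=\zeta^2$ with ${\rm Re}\,\zeta\ge0$, and call $\zeta$ its \emph{root}.
A call consists of at most two real operations ${\bm y}\mapsto\varphi(A){\bm y}$.
Here $\varphi(\lambda)$ is either $\lambda$ or the real or imaginary part of $1/(z-\lambda^2)$, with value $0$ where $z=\lambda^2$.
There are at most $L:=2S$ operations.
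After the first $j$ have been specified, put
\[
 \mathcal F={\rm span}\{\varphi_1^{a_1}\cdots\varphi_j^{a_j}:a_i\in\{0,1,2\}\}.
\]
On $[0,\infty)$, except at the real roots, each $f\in\mathcal F$ agrees with a real rational function.
We count poles with multiplicity on the Riemann sphere.
Each call contributes at most $16$ poles to $f$ and at most $32$ to $f'$.
They lie at $\pm\zeta,\pm\overline\zeta$ for a solve, and at $\infty$ for a product.

The following lemma is a rational version of the reduction in \cite{Che,BN}.

\begin{lemma}
\label{lem:simulate}
Let $G=[{\bm g}_1,\dots,{\bm g}_L]$ be an independent $n\times L$ standard Gaussian matrix.
There is a simulator that reproduces the joint distribution of $\Lambda$ and the run of the algorithm.
It uses only its own randomness, the counts that the algorithm receives, and the matrices $G^{\rm T}f(\Lambda)G$ for $f$ in the current space $\mathcal F$.
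\end{lemma}
\begin{proof}
Condition on $\Lambda$ and on the randomness of the algorithm.
We reveal $Q$ gradually.
Maintain an orthonormal basis ${\bm e}_1,{\bm e}_2,\dots$ of the span of all inputs and answers so far, together with the images ${\bm e}_i'=Q{\bm e}_i$.
The invariant is that $Q$, conditionally on these vectors, is uniform among the orthogonal matrices that map each ${\bm e}_i$ to ${\bm e}_i'$.

Consider the $j$th operation $(\varphi_j,{\bm y})$.
If ${\bm y}$ is outside the span of the ${\bm e}_i$, append its normalized orthogonal component.
The image of the new vector is uniform on the unit sphere orthogonal to the previous ${\bm e}_i'$.
It can therefore be generated as the normalized orthogonal component of ${\bm g}_j$.

Now ${\bm b}=\varphi_j(\Lambda)Q{\bm y}$ is determined.
If it is outside the span of the ${\bm e}_i'$, append its normalized orthogonal component.
The preimage of the new vector is uniform on the unit sphere orthogonal to the previous ${\bm e}_i$, and the simulator draws it with fresh randomness.
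Both extensions preserve the invariant, and the answer is $\sum_i({\bm b}^{\rm T}{\bm e}_i'){\bm e}_i$.

The simulator stores ${\bm b}$ and the ${\bm e}_i'$ only as formal linear combinations of vectors $\psi(\Lambda){\bm g}_l$, where $\psi$ is a product of a subfamily of $\varphi_1,\dots,\varphi_j$.
Every inner product that it needs is a linear combination of entries of the permitted matrices.
\end{proof}

\subsection{A Gaussian model of the spectrum}
Fix $B>1$, nodes $0=\lambda_0<\lambda_1<\dots<\lambda_J\le1$, and weights
\[
 n/B\ge w_1\ge\dots\ge w_J\ge0,
\]
where $w_1>0$ and every nonzero weight is at least $B$.
Put $w_0=n$.
We assume that
\[
 \theta:=J^3L^2B^{-1/8}
\]
is smaller than a suitable absolute constant.
With independent standard normal variables $\xi_i$, define
\[
 Y_0=n,\qquad Y_i=\sum_{l=i}^Jw_l+B^{-1/4}w_i\xi_i\quad(1\le i\le J),\qquad Y_{J+1}=0.
\]

In the \emph{real experiment}, $\Lambda$ contains $m_i=\lfloor Y_i\rfloor-\lfloor Y_{i+1}\rfloor$ copies of $\lambda_i$, provided that all $|\xi_i|\le B^{1/8}$.
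On the complementary event, which has probability $O(\theta)$, we put $\Lambda=I$.
On the main event, $m_i=0$ when $w_i=0$, and
\begin{equation}
 |m_i/w_i-1|\le3B^{-1/8}\quad\mbox{when }w_i>0.
 \label{eq:mult}
\end{equation}
Hence $\|\Lambda\|$ is the last node of positive weight.

For the \emph{ideal experiment}, let $Z_0,\dots,Z_J$ be independent symmetric $L\times L$ matrices with density proportional to $\exp(-\tr Z^2/4)$.
A request for $f\in\mathcal F$ is answered by the scalar and the matrix
\begin{equation}
 nf(0)+\sum_{i=1}^J\bigl(f(\lambda_i)-f(\lambda_{i-1})\bigr)Y_i,
 \qquad\sum_{i=0}^Jf(\lambda_i)\sqrt{w_i}\,Z_i.
 \label{eq:ideal}
\end{equation}
In place of $G^{\rm T}f(\Lambda)G$, the simulator uses the scalar times $I$ plus the matrix.
A count at a real root $\zeta$ is answered by $Y_i$, which the simulator rounds down.
Here $i$ is the first index with $\lambda_i>\zeta$ or $\lambda_i\ge\zeta$, as appropriate, and $i=J+1$ if there is none.
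If these data make a step of the simulation undefined, the simulator returns zero vectors from then on.
We may assume that the algorithm obeys its limits on $R$, $F$ and $S$ whatever answers it receives.

\begin{lemma}
\label{lem:gauss}
The runs of the algorithm in the real and ideal experiments have total variation distance $O(\theta)$.
\end{lemma}
\begin{proof}
Condition on the $\xi_i$, within the main event.
Then $G^{\rm T}f(\Lambda)G=\sum_if(\lambda_i)W_i$, where the $W_i$ are independent $L\times L$ Wishart matrices with $m_i$ degrees of freedom.

We need a crude quantitative form of the Gaussian approximation in \cite{BDER,JL}.
Let $W$ have $\nu$ degrees of freedom, where $\nu$ is large and $L^2\nu^{-1/8}$ is small, and write $W=\nu I+\sqrt\nu Z$.
The density of $W$ is proportional to $(\det W)^{(\nu-L-1)/2}e^{-\tr W/2}$.
On the set $\|Z\|_{\rm F}\le\nu^{1/8}$, Taylor expansion shows that its logarithm equals
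\[
 {\rm const}-\tr Z^2/4+O(L^2\nu^{-1/8}).
\]
Both this $Z$ and the Gaussian $Z_i$ have expected squared Frobenius norm $L(L+1)$.
By Markov's inequality, each lies outside the set with probability $O(L^2\nu^{-1/4})$.
Their laws therefore have distance $O(L^2\nu^{-1/8})$.

We may thus replace $W_i$ by $m_iI+\sqrt{m_i}Z_i$, and then by $(Y_i-Y_{i+1})I+\sqrt{w_i}Z_i$.
The second replacement moves each diagonal mean by at most $1$ and rescales the variances by the ratio in \eqref{eq:mult}.
Each replacement costs $O(L^2B^{-1/8})$ in total variation, so the total cost over all $i$ is $O(\theta)$.
Summation by parts gives \eqref{eq:ideal}, and the rounded counts agree.
\end{proof}

Next we show when light nodes are hidden by the noise of heavier ones.
Fix $1\le J_0<J$.
Consider the sequences of the two forms
\begin{equation}
 b_i=f(\lambda_i)\qquad\mbox{or}\qquad b_i=f(\lambda_i)-f(\lambda_{i-1})+c_i,
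 \label{eq:seq}
\end{equation}
where $f\in\mathcal F$, and $c_i$ is arbitrary if $Y_i$ has been revealed as a count and zero otherwise.
We call a run \emph{tame} if all these sequences satisfy
\[
 \max_{J_0<i\le J}|b_i|\le3JB^{1/8}\max_{1\le i\le J_0}|b_i|.
\]

\begin{lemma}
\label{lem:hide}
Suppose that, for some $\omega>0$, we have $w_i\ge\omega$ for $i\le J_0$ and $w_i\le\omega/B$ for $i>J_0$.
Truncate the ideal experiment by setting $w_i=0$ for $i>J_0$.
Then the runs in the ideal and truncated experiments have total variation distance at most
\[
 \Pr(\mbox{the truncated run is not tame})+O(\theta).
\]
\end{lemma}
\begin{proof}
Collect $Y_1,\dots,Y_J$ and the upper triangular entries of all $\sqrt{w_i}Z_i$ in one vector.
In the truncated experiment this is a vector $X$ with independent Gaussian coordinates, some of them zero.
In the other experiment it is $X+U$, where $U$ depends only on the $\xi_i$ and $Z_i$ with $i>J_0$.
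With probability $1-O(\theta)$, these variables and entries are all at most $B^{1/8}$ in modulus.
The $Y$-coordinates of $U$ are then bounded by $2J\omega/B$, and its other coordinates by $\sqrt\omega B^{-3/8}$.
Fix such a $U$, and fix the randomness of the algorithm and the simulator.

Every scalar answer is, up to a known constant, a linear functional of the vector.
Let $\ell$ be a linear combination of the functionals used in a tame run, and let $\sd(\ell)$ be the standard deviation of this fixed functional applied to $X$.
Its coefficients on the $Y_i$, and on each entry of the $\sqrt{w_i}Z_i$, form sequences \eqref{eq:seq}.
For $1\le i\le J_0$ they are bounded by $B^{1/4}\sd(\ell)/\omega$ and $\sd(\ell)/\sqrt\omega$, respectively.
Tameness now gives
\begin{equation}
 |\ell(U)|\le3JB^{1/8}\bigl(2J^2B^{-3/4}+JL^2B^{-3/8}\bigr)\sd(\ell)\le9\theta\sd(\ell).
 \label{eq:signal}
\end{equation}

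Stop the run just before the first request that would violate tameness.
Orthonormalize the successive functionals with respect to the covariance of $X$.
A remainder of variance zero vanishes on $U$ by \eqref{eq:signal}, so its answer is the same in both experiments.
The other remainders give orthonormal functionals $\ell_1,\ell_2,\dots$.
Given the past, the centred answer to $\ell_j$ is $N(0,1)$ in the truncated experiment and $N(\ell_j(U),1)$ in the other.

Applying \eqref{eq:signal} to $\sum_j\ell_j(U)\ell_j$ shows that $\sum_j\ell_j(U)^2\le81\theta^2$ along every stopped run.
By the chain rule for relative entropy and Pinsker's inequality, the stopped runs can be coupled to agree with probability $1-O(\theta)$.
If they agree and the truncated run is tame, then the complete runs agree.
\end{proof}

\subsection{Growth of filter functions}
To verify tameness we use a discrete variant of the Bernstein--Walsh inequality for rational functions \cite{Wal}.
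It allows poles on the interval itself.
For an interval $[\alpha,\beta]$, put
\[
 \chi(\lambda)=\left|\frac{\lambda-\beta}{\lambda-\alpha}\right|^{1/2},\qquad
 \Gamma(y,a)=\log\frac{\chi(a)+\chi(y)}{|\chi(a)-\chi(y)|}\in[0,\infty],
\]
with $\chi(\infty)=1$ and $\Gamma(y,\alpha)=0$.

\begin{lemma}
\label{lem:growth}
Let $f$ be a real rational function of degree at most $D$, where $D\ge1$, and let $y>\beta$.
Cover $[\alpha,\beta]$ by consecutive closed cells of equal length
\[
 h\le2^{-14}D^{-5}(\beta-\alpha)\chi(y)^2.
\]
If all but at most $D$ cells contain a point where $|f|\le1$, then
\[
 \log|f(y)|\le1+\sum_{\mbox{\scriptsize poles $a$ of $f$}}\Gamma(y,a).
\]
\end{lemma}
\begin{proof}
We may assume that $f$ is not constant and that $y$ is neither a zero nor a pole.
The equations $f=\pm1$ have at most $2D$ solutions, so the real set where $|f|>1$ consists of at most $2D+1$ intervals.
Together they contain at most $D$ whole cells.
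The part $E$ of this set in $[\alpha,\beta]$ therefore has length at most $7Dh$.

The function $w(\lambda)=\sqrt{(\lambda-\beta)/(\lambda-\alpha)}$ maps the complement of $[\alpha,\beta]$ in the Riemann sphere onto the right half-plane.
Then $u=(w-\chi(y))/(w+\chi(y))$ maps it onto the unit disc, with $y\mapsto0$.
As a function of $u$, $f$ is rational of degree at most $2D$.
Let $V=\log|f|$ at a uniformly random point of the unit circle.
Since $\log(1/|u(a)|)\le\Gamma(y,a)$, Jensen's formula gives
\[
 \log|f(y)|\le\mathbb EV+\sum_a\Gamma(y,a).
\]
It remains to prove $\mathbb EV\le1$.

At the random boundary point, $w/{\rm i}$ has the Cauchy distribution with scale $\chi(y)<1$.
Its density is at most $1/\chi(y)$ times the standard Cauchy density.
Under the latter, $\lambda$ has the arcsine law on $[\alpha,\beta]$, which gives mass at most $\sqrt{2\nu}$ to a set of relative length $\nu$.
Hence
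\[
 \Pr(V>0)\le\frac1{\chi(y)}\sqrt{\frac{14Dh}{\beta-\alpha}}\le\frac1{32D^2}.
\]

Also, $V$ is a constant plus at most $4D$ terms $\pm\log|u-u_0|$.
By its Fourier series, each term has variance at most $\frac12\sum_{j\ge1}j^{-2}<1$.
Thus ${\rm Var}\,V\le16D^2$.
If $\mathbb EV>0$, Cantelli's inequality yields
$(\mathbb EV)^2\le{\rm Var}(V)\Pr(V>0)/\Pr(V\le0)\le1$.
\end{proof}

\subsection{Lower bounds for $R$ rounds}
\begin{theorem}
\label{thm:rounds}
There are absolute constants $c,C>0$ with the following property.
Let $n\ge(R^R/\eps)^C$, and consider an $R$-round algorithm, possibly with counts, that estimates $d$ to within $\eps$.
\begin{enumerate}
\item If it is scheduled, then $S\ge cR^{-2}q\min\{q,\log n\}$.
\item If it is pooled and $1\le F\le cq^2/R^2$, then $S\ge cR^{-2}qF^{-1/2}\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $S$ is smaller than the asserted bound.
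In either case $q^2\ge R^2/c$.
Put $\rho=(80\eps)^{1/R}$, so that $q^{-2}\le\rho\le80q^{-2}$.
For small $c$ we have $\rho\le2^{-9}$.

\emph{The spectrum.}
Let $D$ be $32S$ plus twice the allowed number of shifts, which is $S$ or $RF$.
Put
\[
 M=\lceil2^{16}D^5/\rho\rceil,\qquad J=(R+1)M,\qquad B=n^{1/(R+2)},\qquad\delta_j=\rho^{j-1}/4.
\]
Let $x_0=0$.
For $1\le j\le R+1$, choose $x_j-x_{j-1}$ independently and uniformly in $[\delta_j,2\delta_j]$.
\emph{Level $j$} consists of the nodes $x_{j-1}+i(x_j-x_{j-1})/M$, $1\le i\le M$, each of weight $B^{R+2-j}$.
Then $1/4\le x_{R+1}\le1$, and all levels after the $k$th lie in $[x_k,x_k+4\rho\delta_k]$.

We have $B\ge(Rq^2)^{C/3}$, whereas $J$ and $L$ are bounded by a fixed power of $Rq\log B$.
By choosing $C$ large we can therefore make $R\theta$ as small as we wish.

\emph{Shifts rarely approach an unknown edge.}
Fix $1\le k\le R$.
For a shift with root $\zeta$, put $r=\min\{1,|\zeta-x_k|/\delta_k\}$, and for a product put $r=1$.
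We define an event $\mathcal B_k$ in terms of the shifts chosen in rounds $1,\dots,k$.
\begin{itemize}
\item In the scheduled case, $\mathcal B_k$ occurs if some shift has $r<2^9\rho$, or if the sum of $r^{-1/2}$ over the listed solves exceeds $60RS$.
\item In the pooled case, $\mathcal B_k$ occurs if some shift has $r<1/(20R^2F)$.
\end{itemize}
Suppose that $x_k-x_{k-1}$ is independent of $x_{k-1}$ and these shifts.
Given $x_{k-1}$ and the shifts, each of them satisfies $\Pr(r<u)\le2u$ for $u\le1$, and hence $\mathbb Er^{-1/2}\le3$.
Thus $\Pr(\mathcal B_k)$ is at most $2^{10}S\rho+1/(20R)$ in the first case and $2RF/(20R^2F)$ in the second.
For small $c$, both give
\begin{equation}
 \Pr(\mathcal B_k)\le1/(10R).
 \label{eq:bad}
\end{equation}

Outside $\mathcal B_k$, in either case, every shift has $r\ge2^9\rho$.
The sum of $r^{-1/2}$ over the calls in rounds $1,\dots,k$ is at most $61RS$ or $RS\sqrt{20F}$, respectively.
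Our supposition on $S$ therefore gives
\begin{equation}
 \sum_{\rm calls}\sqrt{\rho/r}=O(c\log B).
 \label{eq:sum}
\end{equation}

\emph{Outside $\mathcal B_k$, the first $k$ rounds are tame for $J_0=kM$.}
Use Lemma~\ref{lem:growth} with $[\alpha,\beta]=[x_{k-1},x_k-4\rho\delta_k]$ and the cells $[\lambda_{i-1},\lambda_i]$ of level $k$.
Their length is $h=(x_k-x_{k-1})/M$.
For $y\in[x_k,x_k+4\rho\delta_k]$ we have $\rho\le\chi(y)^2\le8\rho$, so the choice of $M$ ensures the condition on $h$.

A pole $a$ contributed by a call satisfies $|a-\beta|\ge r\delta_k/2$, and so $\chi(a)^2\ge r/5$.
Thus $\chi(y)/\chi(a)\le\sqrt{40\rho/r}<1/2$, and $\Gamma(y,a)=O(\sqrt{\rho/r})$.
By \eqref{eq:sum}, for small $c$, the sum of $\Gamma(y,a)$ over the poles of any $f\in\mathcal F$, or of its derivative, is at most $\frac18\log B$.

Take a sequence \eqref{eq:seq} that is bounded by $1$ for $1\le i\le J_0$.
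Discard the cells that contain a real root; there are at most $D$ of them.
For the first form of sequence, each remaining cell contains a node where $|f|\le1$.
Lemma~\ref{lem:growth} gives $|b_i|\le eB^{1/8}$ for $i>J_0$.

For the second form, $c_i=0$ on each remaining cell.
By the mean value theorem, that cell contains a point where $|hf'|\le1$.
The lemma gives $|f'|\le eB^{1/8}/h$ on $[x_k,x_k+4\rho\delta_k]$.
This interval contains no root and has length at most $Mh$.
Hence $c_i=0$ and $|b_i|\le eMB^{1/8}$ for $i>J_0$.
Tameness follows by homogeneity.

\emph{Each round reveals at most one edge.}
Let $\mathbb P_j$ be the joint law of all edges, all random seeds and all answers in the ideal experiment in which the levels after the $j$th have weight zero.
Under $\mathbb P_j$, the increment $x_{j+1}-x_j$ is independent of $x_j$ and the run.
For $0\le k\le R$, let $\gamma_k$ be the largest total variation distance between $\mathbb P_k$ and $\mathbb P_j$, $k\le j\le R+1$, when only the answers of the first $k$ rounds are retained.
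Then $\gamma_0=0$.

The event $\mathcal B_k$ is determined by the edges, the seeds and the answers of the first $k-1$ rounds.
Inequality \eqref{eq:bad} applies under $\mathbb P_{k-1}$, so
\[
 \mathbb P_k(\mathcal B_k)\le1/(10R)+\gamma_{k-1}.
\]
Condition on the edges and the seeds, and apply Lemma~\ref{lem:hide} to the first $k$ rounds.
Averaging gives
\[
 \gamma_k\le\mathbb P_k(\mathcal B_k)+O(\theta)\le\gamma_{k-1}+1/(10R)+O(\theta).
\]
Consequently $\gamma_R\le1/10+O(R\theta)$.

An estimate within $\eps$ of $-\log x_{R+1}$ confines $x_{R+1}$ to an interval of length at most $2\eps$.
Under $\mathbb P_R$, this has probability at most $2\eps/\delta_{R+1}=1/10$.
Passing to $\mathbb P_{R+1}$ and using Lemma~\ref{lem:gauss}, we find that the algorithm succeeds in the real experiment with probability at most $1/5+O(R\theta)<2/3$.
This is a contradiction.
\end{proof}

The minimum in the first bound is needed when counts are allowed, since multisection estimates $d$ with $O(q^2)$ counts per round.

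\subsection{Lower bound for unlimited rounds}
Without counts, a product of two logarithms remains even when every shift is chosen adaptively.
The reason is that a small cluster can lie at any of about $\log(1/\eps)$ scales of distance from a large one, and a shift is useful only near its own scale.

\begin{theorem}
\label{thm:floor}
There are absolute constants $c,C>0$ such that, for $n\ge\eps^{-C}$, every algorithm without counts that estimates $d$ to within $\eps$ has
\[
 S\ge c\log(1/\eps)\log n.
\]
\end{theorem}
\begin{proof}
Suppose that $S$ is smaller.
Put $D=32S$, $M=\lceil2^{14}D^5/\eps\rceil$, $J=M+1$, $J_0=M$ and $B=n^{1/3}$.
For large $C$, the number $\theta$ is as small as we wish.

Take $[\alpha,\beta]=[0,1/2]$, with nodes $\lambda_i=i/(2M)$ of weight $B^2$ for $1\le i\le M$.
Choose a last node $y>1/2$ so that $\log\chi(y)$ is uniform on $[\log(4\sqrt\eps),\log(1/2)]$.
This interval has length at least $\frac14\log(1/\eps)$.
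We compare the two experiments in which $y$ has weight $0$ and weight $B$.
Since $2y=1/(1-\chi(y)^2)$, we have $y\le2/3$, and the two values of $d$ differ by $\log(2y)\ge16\eps$.
A correct algorithm therefore has runs at total variation distance at least $1/3-O(\theta)$ in the two real experiments.

When $y$ has weight zero, the ideal run is independent of $y$.
It determines a list of at most $16S$ poles that contains the poles of every $f\in\mathcal F$.
Because
\[
 \int_0^\infty\log\frac{1+u}{|1-u|}\,\frac{{\rm d}u}u=\frac{\pi^2}2,
\]
each pole $a$ satisfies $\mathbb E_y\Gamma(y,a)\le2\pi^2/\log(1/\eps)$.
By Markov's inequality, for small $c$, the sum over the list exceeds $\frac18\log B$ with probability at most $1/10$.

Otherwise the run is tame.
For the first form in \eqref{eq:seq}, apply Lemma~\ref{lem:growth} to $f$.
For the second form all $c_i$ vanish.
If $|b_i|\le1$ for $1\le i\le M$, then $|f(\lambda_i)-f(1/2)|\le M$ at those nodes.
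Applying the lemma to $(f-f(1/2))/M$ gives $|b_J|\le eMB^{1/8}$.

By Lemmas~\ref{lem:gauss} and~\ref{lem:hide}, averaged over $y$, the two real runs have distance at most $1/10+O(\theta)$.
This is a contradiction.
\end{proof}

\begin{corollary}
For algorithms without counts, the three entries of the table in the Introduction are the optimal costs of \eqref{eq:problem} under the conditions stated there.
The implied constants depend only on $R$ in the first two rows and are absolute in the third.
\end{corollary}
\begin{proof}
In the stated range, $\log(n/\eps)=O(\log n)$.
The first row follows from Theorems~\ref{thm:upper} and~\ref{thm:rounds}.
For the second row we also use Theorem~\ref{thm:floor}, which alone gives the lower bound when $F>cq^2/R^2$.
The third row follows from Theorem~\ref{thm:floor} and from Theorem~\ref{thm:upper} with $R=\lceil\log(1/\eps)\rceil$.
\end{proof}

The bounds also determine how many rounds are needed for polylogarithmic cost.

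\begin{corollary}
Let $\eps^{-2C}\le n\le\eps^{-O(1)}$, with $C$ as in Theorem~\ref{thm:rounds}, and let $\eps\to0$.
An algorithm that solves \eqref{eq:problem} with $(\log(1/\eps))^{O(1)}$ calls and shifts needs
\[
 \Omega\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)
\]
rounds, even with counts, where the constant depends on the exponent in the cost.
Algorithm~\ref{alg:main} attains polylogarithmic cost with this order of rounds.
\end{corollary}
\begin{proof}
A scheduled algorithm is also pooled, with $F=S$.
If $R\le\log(1/\eps)/\log\log(1/\eps)$, then $R^R\le1/\eps$ and Theorem~\ref{thm:rounds} applies.
Either $F>cq^2/R^2$ or $S\ge cq/(R^2\sqrt F)$.
In both cases $q\le(\log(1/\eps))^{O(1)}$, which is the asserted bound on $R$.
Conversely, $R=\lceil\log(1/\eps)/\log\log(1/\eps)\rceil$ gives $q\le\sqrt{\log(1/\eps)}$ in Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
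For each fixed number of rounds, and in the stated ranges of the dimension, we determined up to constant factors the number of shifted solves and products needed to compute the singular triplet nearest to a target.
Among scheduled algorithms, a complex moment-based method is optimal although it performs all solves of a round simultaneously with one right-hand side.
The exponent $1/(2R)$ is set by the number of times the shifts are chosen, and no quadrature rule, nonlinear transformation or extraction procedure improves it.

These results concern exact arithmetic and black-box access.
They do not cover algorithms that read entries or determinants of the factors, and we make no claim about the numerical stability of Algorithm~\ref{alg:main}.
When $R$ grows, a factor of order $R^3$ remains between the bounds of Theorems~\ref{thm:upper} and~\ref{thm:rounds}.
Removing this factor, and finding the optimal dependence on the number of requested triplets, are left for future work.

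\end{document}
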